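# ON COMPACTNESS AND FIXED POINTS OF UNIFORMLY ASYMPTOTICALLY REGULAR LIPSCHITZIAN SEMIGROUPS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the closed convex sets on which uniform asymptotic regularity and a Lipschitz condition force a semigroup $\{T(t)\}_{t>0}$ to have a fixed point. In Hilbert spaces, in $\ell_p$ with $1<p<\infty$, and in $L_p[0,1]$ with $2\le p<\infty$, we prove that every noncompact closed convex set carries a fixed-point-free semigroup which is both uniformly asymptotically regular and uniformly Lipschitzian. In an arbitrary Banach space, we obtain the same conclusion with Lipschitz constants that grow as slowly as prescribed, in place of bounded ones. Hence a nonempty closed convex subset of a Banach space is compact if and only if each of its uniformly asymptotically regular Lipschitzian self-mappings has a fixed point. We also show that every infinite-dimensional Banach space contains a bounded closed convex set on which the constants can be kept bounded. Our semigroups are continuous for $t>0$; continuity at $t=0$ is not asserted.

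**Keywords.** Compactness; Fixed point property; Lipschitz retraction; Uniformly asymptotically regular semigroup; Uniformly Lipschitzian semigroup.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Banach space $E$. By a *semigroup* on $C$ we mean a family $\{T(t)\}_{t>0}$ of self-mappings of $C$ with $T(t+s)=T(t)T(s)$. It is *uniformly Lipschitzian* if $\sup_t \operatorname{Lip}T(t)<\infty$, and *uniformly asymptotically regular* (u.a.r.) if
$$\lim_{t\to\infty}\ \sup_{x\in C}\|T(t+h)x-T(t)x\|=0\quad\text{for all } h>0.$$
These terms apply to a single mapping through its iterates. All semigroups constructed below satisfy the stronger estimate
$$\|T(t+h)x-T(t)x\|\le c\,h/t,\qquad x\in C,\quad t,h>0, \tag{1.1}$$
for some constant $c$. We call a semigroup *fixed-point-free* if no $T(t)$ has a fixed point.

The two conditions occur together in the theory of iterative methods. Cholamjiak and Sunthrayuth [6] used them for the split feasibility problem, and Abass, Izuchukwu, and Mewomo [1] used them for split equality problems. Both papers assume in addition that fixed points exist and coincide with the asymptotic fixed points. This suggests the following question.

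**Question.** On which closed convex sets do these two conditions alone guarantee a fixed point?

For small Lipschitz constants there are many existence theorems, beginning with Goebel and Kirk [9]; see [7, 16] for the asymptotically regular case. The threshold in Hilbert space was recently found by Ma [14].

**Theorem 1.1.** [14] *A uniformly $k$-Lipschitzian self-mapping of a nonempty bounded closed convex subset of a Hilbert space has a fixed point if $k<\pi/2$. The constant $\pi/2$ is sharp.*

For Lipschitzian mappings with no condition on the iterates, Lin and Sternfeld [13] sharpened a theorem of Klee [11] as follows.

**Theorem 1.2.** [13] *Every noncompact bounded closed convex subset $C$ of a Banach space admits a Lipschitzian mapping $T:C\to C$ with $\inf_{x\in C}\|x-Tx\|>0$.*

Such a mapping is never asymptotically regular. Maluta, Prus, and Wośko [15] obtained continuous, pointwise asymptotically regular, fixed-point-free mappings on the same sets. Lipschitzian u.a.r. examples have been found on special sets. Lin [12] gave one in $\ell_2$, and Barroso and Ferreira [4] extended his method.

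**Theorem 1.3.** [4] *If $E$ is uniformly convex and has a seminormalized subsymmetric basis, then its unit ball admits a fixed-point-free u.a.r. Lipschitzian self-mapping.*

Theorem 1.3 asserts no uniform bound on the iterates. The uniformly Lipschitzian u.a.r. examples in [4] require a copy of $c_0$. For balls of decomposable spaces, Acuaviva and Acuaviva [2] constructed fixed-point-free uniformly Lipschitzian mappings with $\inf_x\|x-Tx\|=0$, a property much weaker than u.a.r.

In this paper we prove three results.

1. In Hilbert spaces, $\ell_p$ $(1<p<\infty)$, and $L_p[0,1]$ $(2\le p<\infty)$, the answer to the Question is: exactly the compact sets (Theorem 3.2 and Corollary 3.2).
2. In every Banach space, every noncompact closed convex set carries a fixed-point-free u.a.r. semigroup whose Lipschitz constants grow arbitrarily slowly (Theorem 3.1). This removes all assumptions on the space and on the shape of the set from Theorem 1.3.
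3. Every infinite-dimensional Banach space contains a bounded closed convex set with a fixed-point-free, u.a.r., uniformly Lipschitzian semigroup (Theorem 3.3).

The main difficulty is the uniformity in $x$, which forces the whole image $T(t)C$ to leave every compact set as $t\to\infty$. We construct a finite-dimensional Lipschitz contractible set with a semigroup of this kind. Over it we then place small spheres whose dimension increases along the orbits. The fan used in the first construction is a cubical version of the one in [13]. The second uses the idea of retracting a ball onto its sphere by means of an unused direction, as in [5]. Spheres of variable radius also appear in [2].

## 2. Preliminaries

We write $s_+=\max\{s,0\}$ and $\chi(s)=\min\{1,s_+\}$. The supremum norm of $\ell_\infty(I)$ is denoted by $|\cdot|$, and finite products carry the maximum metric.

We use two elementary facts. First, if finitely many closed sets cover a segment and a mapping is $L$-Lipschitz on each, then it is $L$-Lipschitz on the segment. Second, for nonzero vectors,
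$$\Big\|\frac{y}{\|y\|}-\frac{y'}{\|y'\|}\Big\|\le \frac{2\|y-y'\|}{\|y\|}. \tag{2.1}$$

**Lemma 2.1.** [3, 10]

(i) *A bounded subset of a Banach space which is bounded away from $0$ contains a basic sequence, unless its weak closure is weakly compact and omits $0$.*

(ii) *In a Hilbert space, $c_0$, $\ell_p$ $(1<p<\infty)$, or $L_p[0,1]$ $(2\le p<\infty)$, every seminormalized weakly null sequence has a subsequence which has complemented closed span and is equivalent to the unit vector basis of $\ell_2$, $c_0$, or $\ell_p$. In a Hilbert space, a fixed multiple of the subsequence can be taken $2$-equivalent to an orthonormal sequence.*

(iii) *Every infinite-dimensional Banach space contains a normalized basic sequence with basis constant at most $2$.*

**Definition 2.1.** A *cube* in $\ell_\infty(I)$ is a product of sets $\{n_i\}$ or $[n_i,n_i+1]$, with $n_i\in\mathbb Z$, in which all but finitely many factors are $\{0\}$. A *cubical set* is a nonempty bounded union of cubes whose points have a bounded number of nonzero coordinates. A set $P$ is *Lipschitz contractible* if some Lipschitz homotopy $P\times[0,1]\to P$ joins the identity to a constant.

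For $0\le\delta\le1/3$, define
$$\sigma_\delta(n+s)=n+\chi\Big(\frac{s-\delta}{1-2\delta}\Big),\qquad n\in\mathbb Z,\quad 0\le s\le1,$$
and let $\sigma_\delta$ act coordinatewise on $\ell_\infty(I)$. Then $\sigma_\delta x$ is Lipschitz in $(\delta,x)$, and $|\sigma_\delta x-x|\le\delta$. Moreover, $\sigma_\delta$ maps the closed $\delta$-neighbourhood of each cube into that cube.

**Lemma 2.2.** *Let $P$ be a cubical set.*

(i) *$P$ is closed, and $\sigma_\delta x\in P$ whenever $\operatorname{dist}(x,P)\le\delta\le1/4$.*

(ii) *A bounded mapping on a finite union of cubical sets is Lipschitz if it is Lipschitz on each of them.*

(iii) *If $P$ is Lipschitz contractible, then it is a Lipschitz retract of $\ell_\infty(I)$. In that case, every Lipschitz mapping from a subset of a metric space into $P$ has a Lipschitz extension to the whole space with values in $P$.*

*Proof.* (i) A point $x\in\overline P$ has finite support. Choose $\varepsilon\in(0,1)$ smaller than the distance to $\mathbb Z$ of each noninteger coordinate of $x$. Every cube within $\varepsilon$ of $x$ contains $x$, so $x\in P$. For the second assertion, $\sigma_{\delta'}x\in P$ for $\delta<\delta'\le1/3$. Let $\delta'\downarrow\delta$.

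(ii) If $x\in P$, $x'\in P'$, and $\delta=|x-x'|\le1/4$, then $\sigma_\delta x\in P\cap P'$ is within $\delta$ of $x$. Boundedness handles the other pairs.

(iii) Let $H$ contract $P$ to $p$, and put $\delta(x)=\operatorname{dist}(x,P)$. Send $x$ to $H(\sigma_{\delta(x)}x,4\delta(x))$ if $\delta(x)\le1/4$, and to $p$ otherwise. This is a Lipschitz retraction. To extend a mapping into $P$, extend each coordinate by McShane's formula and then retract. □

Let $\mathbf 1_n$, $n\ge0$, be the unit vectors of $\ell_\infty(\mathbb N_0)$. The *fan* is
$$\Gamma=\{a\mathbf 1_n+b\mathbf 1_{n+1}:\ n\ge0,\ a,b\in[0,1]\}.$$
It is cubical and star-shaped about $0$, hence Lipschitz contractible. Let $w:[0,\infty)\to\Gamma$ be affine between consecutive integers, with
$$w(0)=0,\qquad w(2n+1)=\mathbf 1_n,\qquad w(2n+2)=\mathbf 1_n+\mathbf 1_{n+1}.$$
Its image $W$ is cubical. Consecutive edges of $W$ are parallel to different axes, and nonconsecutive edges are at distance $1$. Therefore
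$$\min\{1,|s-s'|/2\}\le|w(s)-w(s')|\le\min\{1,|s-s'|\}. \tag{2.2}$$
Put $\gamma(\theta)=w(\theta+1)$ for $\theta\ge0$. Each nonzero $y\in\Gamma$ has a unique representation $y=|y|\gamma(\theta)$.

**Lemma 2.3.** *Let $\{S(t)\}$ be a fixed-point-free semigroup satisfying (1.1) on a subset $M$ of a normed space. Let $\iota:M\to C$ and $\varphi:C\to M$ be Lipschitz, with $\varphi\iota=\mathrm{id}_M$. Then $T(t)=\iota S(t)\varphi$ is a fixed-point-free semigroup on $C$ satisfying (1.1), and*
$$\operatorname{Lip}T(t)\le\operatorname{Lip}\iota\cdot\operatorname{Lip}S(t)\cdot\operatorname{Lip}\varphi.$$

*Proof.* If $T(t)x=x$, then $S(t)\varphi x=\varphi x$. The other assertions follow by composition. □

## 3. Main Results

**Lemma 3.1.** *There are a countable set $I$ and a Lipschitz contractible cubical set $B\subset\ell_\infty(I)$ with the following properties.*

(a) *Each point of $B$ has nonnegative coordinates, at most $11$ of them are nonzero, and their sum is at most $17$.*

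(b) *There are a semigroup $\{\Phi_t\}_{t\ge0}$ on $B$ with $\Phi_0=\mathrm{id}$, a Lipschitz function $f:B\to(0,1]$, and a constant $L_0$ such that*
$$|\Phi_tb-\Phi_{t'}b'|\le L_0(1+t)|b-b'|+|t-t'|,\qquad f(\Phi_tb)=e^{-t}f(b).$$

(c) *There are an upper semicontinuous function $N:B\to[100,\infty)$ and a Lipschitz mapping $(\delta,b)\mapsto\Pi_\delta b$ of $[0,1/8]\times B$ into $B$ such that $|\Pi_\delta b-b|\le18\delta$ and*
$$N(\Pi_\delta b)\ge(1+\delta)N(b')\quad\text{whenever } b,b'\in B,\ |b-b'|\le\delta\le1/8. \tag{3.1}$$

*Proof.* We attach four coordinates, each with values in $\Gamma$, to a base $Z$. Over every point of $Z$, at least one of them is confined to $W$, where it can move forward indefinitely. Moving the base point releases each coordinate, so that it can be contracted in $\Gamma$.

**Step 1. The base.** Write $\langle\theta,\xi\rangle=(\gamma(\theta),\xi)$, and put
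$$Z_0=\Gamma\times\{0\},\qquad Z=Z_0\cup\{\langle\theta,\xi\rangle:\theta\ge0,\ 0\le\xi\le7\}.$$
Conditions on $\theta$ and $\xi$ below describe subsets of the second set in this union. The set $Z$ is cubical. It is Lipschitz contractible: first reduce $\xi$ to $0$, and then contract $\Gamma$. Let
$$V=Z_0\cup\{\xi\le3\}\cup\{\theta\le2\}\cup\{\xi\ge4\}.$$
Define $\bar\theta=\max\{\theta,2\}$ on $\{\xi\ge4\}$, and $\bar\theta=2$ on the rest of $V$. For $n\ge0$, consider the following sets and functions on them:
$$\{3n\le\theta\le3n+5,\ 1\le\xi\le6\},\qquad \mu=\min\{\theta-3n,\ \xi-1,\ 6-\xi\}; \tag{3.2}$$
$$\{z\in V:3n\le\bar\theta(z)\le3n+5\},\qquad \mu=3n+5-\bar\theta. \tag{3.3}$$
Let $P_1$ and $P_2$ be the unions of the sets (3.2) over even and odd $n$, respectively. Define $P_3$ and $P_4$ in the same way from (3.3). The resulting functions $\mu_i:P_i\to[0,5]$ are Lipschitz, by (2.2) and Lemma 2.2(ii). The sets $P_i$ and $D_i=\{z\in P_i:\mu_i(z)\le1\}$ are cubical. Put $U_i=P_i\setminus D_i$.

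Every open ball of radius $1/4$ in $Z$ lies in some $U_i$. Indeed, suppose that its centre has $\theta\ge3/2$ and $5/2\le\xi\le9/2$. Then use (3.2), with $n$ chosen so that $\theta-3n\in[3/2,9/2]$. For any other centre $z$, the ball lies in $V$, and on it $\bar\theta$ differs from $\bar\theta(z)$ by less than $1/2$. Then use (3.3), with $\bar\theta(z)-3n\in[1/2,7/2]$. Consequently, the functions
$$h_i(z)=\frac{\operatorname{dist}(z,Z\setminus U_i)}{\sum_{j=1}^4\operatorname{dist}(z,Z\setminus U_j)}$$
are Lipschitz, have sum $1$, and satisfy $h_i=0$ outside $U_i$.

**Step 2. A homotopy of the base.** We construct a Lipschitz homotopy $H:Z\times[0,1]\to Z$, starting at the identity, with the following property:

$(*)$ For $z\in P_i$, the path $H(z,\cdot)$ reaches a zero of $\mu_i$. Until it first does so, it stays in $P_i$ and $\mu_i$ is nonincreasing along it.

We concatenate four moves, each parametrized by $\tau\in[0,1]$. The first two fix $Z_0$ and are given by
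$$\langle\theta,\xi\rangle\mapsto\langle\theta,(1-\tau)\xi+7\tau\chi(\xi-3)\rangle,$$
$$\langle\theta,\xi\rangle\mapsto\langle(\theta-5\tau\min\{1,\xi,7-\xi\})_+,\xi\rangle.$$
The first move does not decrease $|\xi-7/2|$. If $\xi$ remains in $[1,6]$, the second move lowers $\theta$ by $5$ or down to $0$. This proves $(*)$ for $i=1,2$.

Both moves preserve $V$ and $\bar\theta$. Together they carry $V$ into $A\cup A'$, where
$$A=Z_0\cup\{\theta\le2\},\qquad A'=\{\xi=7\}.$$
Both $A$ and the arc $J=A\cap A'$ are Lipschitz contractible cubical sets. By Lemma 2.2(iii), there is a Lipschitz retraction $q:A\to J$. The same lemma extends to $A\times[0,1]$, with values in $A$, the Lipschitz mapping equal to $z$ on $(A\times\{0\})\cup(J\times[0,1])$ and to $q(z)$ on $A\times\{1\}$.

The third move is this deformation on $A$, together with the identity on $A'$. It preserves $\bar\theta$ and ends in $A'$. The fourth move is $\langle\theta,7\rangle\mapsto\langle\theta+7\tau,7\rangle$, which increases $\bar\theta$ monotonically by at least $5$. By Lemma 2.2(ii) and (iii), these two moves extend to Lipschitz homotopies of $Z$ starting at the identity. This proves $(*)$ for $i=3,4$.

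**Step 3. The set $B$.** Let $B$ consist of the points $(z,y_1,\dots,y_4)\in Z\times\Gamma^4$ such that
$$(z,y_i)\in(Z\times\{0\})\cup(P_i\times W)\cup(D_i\times\Gamma),\qquad i=1,\dots,4. \tag{3.4}$$
This is a cubical set satisfying (a). Extend $\min\{1,\mu_i\}$ to a Lipschitz function $\kappa_i:Z\to[0,1]$, and put
$$\lambda_i(z,\tau)=\min_{0\le\tau'\le\tau}\kappa_i(H(z,\tau')).$$
These functions are Lipschitz.

To contract $B$, first move each $y_i$ linearly to $\kappa_i(z)y_i$. This preserves (3.4), since $y_i\ne0$ and $\kappa_i(z)<1$ imply $z\in D_i$. Continue along the path
$$\big(H(z,\tau),\lambda_1(z,\tau)y_1,\dots,\lambda_4(z,\tau)y_4\big),\qquad 0\le\tau\le1.$$
We check (3.4) on this path. If $\lambda_i(z,\tau)y_i\ne0$, then $z\in P_i$ and no zero of $\mu_i$ has yet been reached. Hence $H(z,\tau)\in P_i$. If $H(z,\tau)\in D_i$, then (3.4) holds. Otherwise, $(*)$ shows that the whole path up to time $\tau$ lies in $U_i$. Then $\lambda_i(z,\tau)=1$ and $y_i\in W$, so (3.4) holds again.

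At $\tau=1$, all four coordinates vanish, by $(*)$. Contracting $Z$ completes a Lipschitz contraction of $B$.

**Step 4. Proof of (b) and (c).** Let $\Phi_t$ leave $z$ unchanged, replace $y_i=w(s)$ by $w(s+th_i(z))$, and leave $y_i\notin W$ unchanged. If $h_i(z)>0$, then $z\in U_i$ and $y_i\in W$. Thus $\{\Phi_t\}$ is a semigroup on $B$, and its orbits are $1$-Lipschitz.

Compare the $i$-th coordinates of $\Phi_tb$ and $\Phi_tb'$. If $y_i,y_i'\in W$, then by (2.2) their distance is at most
$$2|y_i-y_i'|+t|h_i(z)-h_i(z')|.$$
If $y_i'\notin W$, then $h_i(z')=0$, and the same bound follows from the triangle inequality. The case $y_i\notin W$ is symmetric. This gives the estimate in (b).

Define $g(y)=\min\{1,\inf_s(e^{-s}+2|y-w(s)|)\}$ on $\Gamma$. This function is Lipschitz. By (2.2), it satisfies $g(w(s))=e^{-s}$. It is positive, since $w(s_n)$ cannot converge when $s_n\to\infty$. Thus $f(b)=\prod_i g(y_i)$ has the required properties.

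Put $p(w(s))=s$, and $p=0$ on $\Gamma\setminus W$. This function is upper semicontinuous by (2.2). Define
$$N(b)=100\exp\sum_{i=1}^4p(y_i),\qquad \Pi_\delta b=\Phi_{17\delta}\sigma_\delta b.$$
Then $N(\Phi_tb)=e^tN(b)$ and $|\Pi_\delta b-b|\le18\delta$. Suppose that $|b-b'|\le\delta\le1/8$. If $y_i'\in W$, then $\sigma_\delta y_i$ belongs to $W$ and is within $2\delta$ of $y_i'$. Hence $p(\sigma_\delta y_i)\ge p(y_i')-4\delta$. This inequality is trivial if $y_i'\notin W$. Therefore $N(\Pi_\delta b)\ge e^{17\delta-16\delta}N(b')$, which proves (3.1). □

**Theorem 3.1.** *Let $C$ be a noncompact closed convex subset of a real Banach space. Let $\omega:(0,\infty)\to[1,\infty)$ be nondecreasing and unbounded. Then $C$ carries a fixed-point-free semigroup satisfying (1.1) and*
$$\operatorname{Lip}T(t)\le L\,\omega(t),\qquad t>0,$$
*where $L$ depends only on $C$.*

*Proof.* We first slow down the semigroup $\Phi$. Choose $t_1\ge1$ and $t_{n+1}\ge2t_n$ with $\omega(t_n)\ge e^n$. Put
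$$a(x)=\frac18\sum_{n\ge1}\frac{x-1}{x+t_n},\qquad x\ge1.$$
This is an increasing concave bijection of $[1,\infty)$ onto $[0,\infty)$. Termwise differentiation gives
$$xa'(x)\le\frac14\sum_n\min\Big\{\frac{x}{t_n},\frac{t_n}{x}\Big\}\le1,\qquad \frac{a'(x+t)}{a'(x)}\ge\Big(\frac{x}{x+t}\Big)^2\ge1-\frac{2t}{x}. \tag{3.5}$$
If $m$ is the number of indices with $t_n\le t$, then $a(1+t)\le(m+2)/8$. Hence $e^{a(1+t)}\le2\omega(t)$.

For $b\in B$, define $x=x(b)$ by $f(b)=e^{-a(x)}$. Set
$$\tau_t(b)=a(x+t)-a(x),\qquad S(t)b=\Phi_{\tau_t(b)}b.$$
Then $x(S(t)b)=x(b)+t$, so $\{S(t)\}$ is a fixed-point-free semigroup. The first inequality in (3.5) gives (1.1) with $c=1$. It also shows that $e^{a(x)}/x$ is nonincreasing. Regarding $\tau_t$ as a function of $f$, and considering $x\le1+t$ and $x>1+t$ separately, we obtain
$$0\le\frac{d\tau_t}{df}=e^{a(x)}\Big(1-\frac{a'(x+t)}{a'(x)}\Big)\le e^{a(x)}\min\{1,2t/x\}\le2e^{a(1+t)}\le4\omega(t).$$
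By concavity, $1+\tau_t\le1+a(1+t)\le2\omega(t)$. Lemma 3.1(b) now yields
$$\operatorname{Lip}S(t)\le(2L_0+4\operatorname{Lip}f)\,\omega(t).$$
To pass to $C$, we distinguish two cases.

**CASE A:** Some bounded closed subset of $C$ is not compact. Choose a bounded separated sequence $(x_n)$ in $C$. If it is relatively weakly compact, pass to a weakly convergent subsequence and let $x_0\in C$ be its limit. Otherwise, take any $x_0\in C$. After deleting at most one term, $\inf_n\|x_n-x_0\|>0$.

Lemma 2.1(i) provides a seminormalized basic sequence among the vectors $x_n-x_0$. Label it $(e_i)_{i\in I}$, and extend its coordinate functionals to a bounded family $(e_i^*)$ in $E^*$. With a Lipschitz retraction $R_B:\ell_\infty(I)\to B$, put
$$\iota b=x_0+\frac1{17}\sum_i b_ie_i,\qquad \varphi x=R_B\big((17e_i^*(x-x_0))_i\big).$$
By Lemma 3.1(a), $\iota$ is Lipschitz, and $\iota b$ is a convex combination of $x_0$ and the points $x_0+e_i\in C$. Also, $\varphi$ is Lipschitz and $\varphi\iota=\mathrm{id}_B$. Apply Lemma 2.3.

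**CASE B:** Every bounded closed subset of $C$ is compact. Then $C$ is unbounded. Fix $x_0\in C$ and take $x_n\in C$ with $\|x_n-x_0\|\to\infty$. The unit vectors $(x_n-x_0)/\|x_n-x_0\|$ eventually belong to $C-x_0$, so they have a cluster point $v$. Then $x_0+sv\in C$ for all $s\ge0$. Choose $v^*\in E^*$ with $\|v^*\|=v^*(v)=1$. Apply Lemma 2.3 to
$$M=[0,\infty),\quad \iota s=x_0+sv,\quad \varphi x=(v^*(x-x_0))_+,\quad S(t)s=\log(e^s+t).$$
In this case the resulting semigroup is nonexpansive. □

**Corollary 3.1.** *A nonempty closed convex subset of a real Banach space is compact if and only if each of its u.a.r. Lipschitzian self-mappings has a fixed point.*

*Proof.* On a compact set, the continuous function $\|x-Tx\|$ attains its infimum, which is $0$. On a noncompact set, use $T(1)$ from Theorem 3.1. □

To obtain bounded Lipschitz constants, we use $\Phi$ only for short times, to build a retraction. Define
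$$r(b)=\inf_{b'\in B}\Big(\frac1{N(b')}+|b-b'|\Big).$$
The function $r$ is $1$-Lipschitz, and $r\le1/N\le1/100$. It is strictly positive, because (3.1) shows that $N$ is bounded on each ball of radius $1/8$.

Let $X$ be a Banach sequence space whose unit vectors form a normalized $1$-unconditional basis. Let $Y$ be the space of sequences $y=(y_k)_{k\ge1}$ in $\ell_\infty(\mathbb N_0)$ with $(|y_k|)_k\in X$, normed by $\|y\|=\|(|y_k|)_k\|_X$. Put
$$G=\{(b,y)\in B\times Y:\ y_k\in\Gamma\text{ for all }k,\ \ y_k=0\text{ for }k>N(b)\},$$
$$M=\{(b,y)\in G:\|y\|=r(b)\}.$$
The set $G$ is closed, since $N$ is upper semicontinuous.

**Lemma 3.2.** *The set $M$ is a Lipschitz retract of $\ell_\infty(I)\times Y$, with a constant independent of $X$.*

*Proof.* We compose four Lipschitz mappings, each of which fixes $M$ pointwise.

**Step 1. Reduction to small $y$.** Retract $b$ onto $B$, and apply one fixed Lipschitz retraction onto $\Gamma$ to every $y_k$. Then retract $y$ radially onto the ball of radius $r(b)$. We may now assume that $b\in B$, $y_k\in\Gamma$, and $\|y\|\le r(b)$.

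**Step 2. Passage to $G$.** Let $y^{\ge k}$ be obtained from $y$ by replacing its first $k-1$ entries by zero. Put $K_0y=y$ and
$$(K_\delta y)_k=\chi\big(\|y^{\ge k}\|/\delta-1\big)\,y_k,\qquad\delta>0.$$
Only a tail of norm at most $2\delta$ is changed, so $\|K_\delta y-y\|\le2\delta$.

We claim that $K_\delta y$ is $25$-Lipschitz in $(\delta,y)$. Let $\delta'\le\delta$ and $\varepsilon=\max\{\delta-\delta',\|y-y'\|\}$. If $\varepsilon\ge\delta/2$, then $\|K_\delta y-K_{\delta'}y'\|\le4\delta+\varepsilon\le9\varepsilon$. If $\varepsilon<\delta/2$, the two multipliers differ only for indices with $\|y^{\ge k}\|<3\delta$. There they differ by at most $4\varepsilon/\delta'\le8\varepsilon/\delta$. The distance is therefore at most $\varepsilon+24\varepsilon$, as claimed.

Now use the mapping
$$(b,y)\mapsto(\Pi_\delta b,K_\delta y),\qquad\delta=2\operatorname{dist}((b,y),G).$$
Here $\delta\le1/50$, because $(b,0)\in G$. If $\delta=0$, the point belongs to $G$ and is fixed. Otherwise, choose $(b',y')\in G$ within $\delta$ of $(b,y)$. For $k>N(b')$, we have $\|y^{\ge k}\|\le\delta$, so $(K_\delta y)_k=0$. By (3.1), the image lies in $G$.

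**Step 3. Moving away from $y=0$.** For $\rho\in\{2^{-j}:j\in\mathbb Z\}$ and a finitely supported $v\in(\rho\mathbb Z)^I$, write $\alpha=(\rho,v)$ and set
$$\psi_\alpha(b)=\big(\min\{\rho-|b-v|,\ r(b)-\rho,\ 4\rho-r(b)\}\big)_+.$$
These functions are $1$-Lipschitz. At a given $b$, at most two values of $\rho$ contribute, with at most $2^{11}$ values of $v$ for each. Choosing $3/2\le r(b)/\rho<3$ and a nearest grid point $v$ shows that
$$\max_\alpha\psi_\alpha(b)\ge r(b)/6. \tag{3.6}$$

Consider a nonempty set $O_\alpha=\{\psi_\alpha>0\}$. On it, $N\le1/r<1/\rho$, so $\lfloor N\rfloor$ attains its maximum at some $b_1\in O_\alpha$. Since $r(b_1)<4\rho$, there is $b_2\in B$ with $1/N(b_2)+|b_1-b_2|<4\rho$. Let $b_\alpha$ be one of $b_1,b_2$ at which $N$ is larger, and put $m_\alpha=\lfloor N(b_\alpha)\rfloor+1$.

For $b\in O_\alpha$, we have $|b-b_\alpha|<6\rho$, and $N(b_\alpha)>1/(4\rho)$. The choice of $b_1$ and (3.1) therefore give
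$$N(b)<m_\alpha\le N(\Pi_\delta b)\qquad\text{for } b\in O_\alpha,\quad 6\rho\le\delta\le1/8. \tag{3.7}$$
Thus the entry $m_\alpha$ is unused over $O_\alpha$ and becomes available after a short move of the base point.

For $(b,y)\in G$, define
$$\delta=12(r(b)-\|y\|)_+,\qquad c_k=\sup_{\alpha:\,m_\alpha=k}\min\{\psi_\alpha(b),(r(b)/2-\|y\|)_+\},$$
where an empty supremum is $0$. Note that $\delta<1/8$. Put
$$\tilde b=\Pi_\delta b,\qquad \tilde y_k=y_k+c_k\mathbf 1_0.$$
Each $c_k$ is $3/2$-Lipschitz in $(b,y)$, and at most $2^{12}$ of them are nonzero at any point. Hence this mapping is Lipschitz with an absolute constant.

Suppose that $c_k>0$. Then $k=m_\alpha$ for some $\alpha$ with $b\in O_\alpha$, and $\delta>6r(b)>6\rho$. By (3.7), $y_k=0$ and $k\le N(\tilde b)$. Since also $N(\tilde b)\ge N(b)$, we conclude that $(\tilde b,\tilde y)\in G$.

We have $\|\tilde y\|\ge\|y\|$. If $\|y\|<r(b)/3$, then (3.6) gives $c_k\ge r(b)/6$ for some $k$. So in all cases $\|\tilde y\|\ge r(b)/6$. As $r(\tilde b)\le r(b)+18\delta\le217r(b)$, it follows that
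$$r(\tilde b)\le1302\,\|\tilde y\|.$$

**Step 4. Normalization.** Send $(\tilde b,\tilde y)$ to $(\tilde b,\ r(\tilde b)\tilde y/\|\tilde y\|)$. This mapping is Lipschitz by (2.1) and the last inequality. It preserves supports, and the new entries have norm at most $1$. Its values therefore lie in $M$. □

**Theorem 3.2.** *Let $C$ be a closed convex subset of a real Banach space $E$. Suppose that $C$ contains points $x_0$ and $x_0+e_n$, $n\ge1$, where $(e_n)$ is equivalent to a normalized $1$-symmetric basis and its closed span is the range of a bounded projection $P$ on $E$. Then $C$ carries a fixed-point-free uniformly Lipschitzian semigroup satisfying (1.1).*

*Its Lipschitz constant is at most an absolute constant times $\|P\|\,\|U\|\,\|U^{-1}\|$, where $U$ is the isomorphism taking the symmetric basis to $(e_n)$.*

*Proof.* Let $X$ be the space with the given symmetric basis, and form $M$ as above. Define $\Psi_t:\Gamma\to\Gamma$ by $\Psi_t0=0$ and
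$$\Psi_t(\rho\gamma(\theta))=\rho\gamma(\log(e^\theta+t)).$$
This semigroup preserves the norm, and for $t>0$ it fixes only $0$. The function $\theta\mapsto\log(e^\theta+t)$ is nonexpansive. Hence, for $y=\rho\gamma(\theta)$ and $y'=\rho'\gamma(\theta')$, (2.2) gives
$$|\Psi_ty-\Psi_ty'|\le|\rho-\rho'|+2\rho|\gamma(\theta)-\gamma(\theta')|\le5|y-y'|.$$
Also, $|\Psi_{t+h}y-\Psi_ty|\le|y|\,h/t$. It follows that
$$S(t)(b,y)=\big(b,(\Psi_ty_k)_k\big)$$
is a uniformly $5$-Lipschitzian semigroup on $M$ satisfying (1.1). It is fixed-point-free, because $\|y\|=r(b)>0$.

Relabel $(e_n)$ by the disjoint union of $I$ and $\mathbb N\times\mathbb N_0$. Writing $y_k=(y_{k,n})_n$, set
$$\iota(b,y)=x_0+\frac1{19}\Big(\sum_i b_ie_i+\sum_{k,n}y_{k,n}e_{k,n}\Big).$$
All coefficients are nonnegative, and
$$\sum_i b_i+\sum_{k,n}y_{k,n}\le17+2N(b)r(b)\le19.$$
Hence $\iota(M)\subset C$.

For two points of $M$, the vector $b-b'$ has at most $22$ nonzero coordinates, and each $y_k-y_k'$ has at most four. Split $y-y'$ into four vectors, each having at most one nonzero coordinate for each $k$. Symmetry gives
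$$19\|\iota(b,y)-\iota(b',y')\|\le\|U\|\big(22|b-b'|+4\|y-y'\|\big).$$

For $x\in E$, let $\varphi_0x$ be the family of coefficients of $19P(x-x_0)$, regarded as a pair $(b,y)$. If $(a_{k,n})\in X$, then for each $k$ some $n$ maximizes $|a_{k,n}|$. By symmetry,
$$\big\|(\sup_n|a_{k,n}|)_k\big\|_X\le\|(a_{k,n})\|_X.$$
Thus $\varphi_0$ maps $E$ into $\ell_\infty(I)\times Y$, with Lipschitz constant at most $19\|P\|\|U^{-1}\|$, and $\varphi_0\iota=\mathrm{id}_M$. Compose $\varphi_0$ with the retraction of Lemma 3.2 and apply Lemma 2.3. □

**Corollary 3.2.** *Let $C$ be a nonempty closed convex subset of a Hilbert space, of $\ell_p$ $(1<p<\infty)$, or of $L_p[0,1]$ $(2\le p<\infty)$, or a nonempty weakly compact convex subset of $c_0$. The following are equivalent.*

(i) *$C$ is compact.*

(ii) *Every u.a.r. uniformly Lipschitzian semigroup $\{T(t)\}_{t>0}$ on $C$ has a common fixed point.*

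(iii) *Every u.a.r. uniformly Lipschitzian self-mapping of $C$ has a fixed point.*

*There is an absolute constant $k_0$ such that, in Hilbert spaces, it suffices to consider Lipschitz constants at most $k_0$ in (ii) and (iii).*

*Proof.* If $C$ is compact, every cluster point of an orbit at infinity is fixed. Suppose that $C$ is not compact. In Case B of Theorem 3.1, we already have a nonexpansive example. Otherwise, $C$ contains a separated sequence $(x_n)$ converging weakly to some $x_0\in C$. Apply Lemma 2.1(ii) to a tail of $(x_n-x_0)$, and then apply Theorem 3.2. In a Hilbert space, take $P$ orthogonal; the product $\|U\|\|U^{-1}\|$ is then bounded by an absolute constant as well. The resulting semigroup violates (ii), and $T(1)$ violates (iii). □

If we are free to choose the set, bounded constants need no geometric assumption.

**Theorem 3.3.** *There is an absolute constant $k_1$ such that every infinite-dimensional real Banach space contains a nonempty bounded closed convex set carrying a fixed-point-free uniformly $k_1$-Lipschitzian semigroup satisfying (1.1).*

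*Proof.* Take $(e_j)_{j\ge1}$ from Lemma 2.1(iii). All Lipschitz constants in this proof are absolute. Let $K$ be the closed cone of convergent series $x=\sum x_je_j$ with $x_j\ge0$. Put
$$x^{>j}=\sum_{i>j}x_ie_i,\qquad q_j(x)=\max_{i\le j}(x_i+\|x^{>i}\|),\qquad Q=\sup_jq_j.$$
The function $Q$ is convex, positively homogeneous, and Lipschitz, with $Q(x)\ge\|x\|$. Let
$$C=\{x\in K:Q(x)\le1\},\qquad \Sigma=\{x\in K:Q(x)=1\}.$$
For $x\in C$, the vector $x'=x+(1-Q(x))e_1$ satisfies $Q(x')\ge\max\{Q(x),1-Q(x)\}\ge1/2$. Thus $x\mapsto x'/Q(x')$ is a Lipschitz retraction of $C$ onto $\Sigma$. By Lemma 2.3, it suffices to construct the semigroup on $\Sigma$.

Let $K_j=\{x\in K:x_i=0\text{ for }i<j\}$, and define
$$R_jx=(q_j(x)-\|x^{>j}\|)e_j+x^{>j}.$$
The triangle inequality gives $q_j(R_jx)=q_j(x)$ and shows that $R_j$ fixes $K_j$. Hence the $R_j$ are uniformly Lipschitz retractions onto $K_j$, with
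$$R_1=\mathrm{id},\qquad Q\circ R_j=Q,\qquad R_kR_j=R_k\quad(k\ge j).$$

We next join each $x\in K_j$ to $R_{j+1}x$. Write $x=ae_j+be_{j+1}+z$, where $z=x^{>j+1}$. Then $R_{j+1}x=b^*e_{j+1}+z$, with
$$b^*=\max\{a+\|be_{j+1}+z\|-\|z\|,\ b\}.$$
Put $l_j(x)=a+2(b^*-b)$. For a real number $l$, consider the equation
$$\max\{l-2(b^*-\beta)+\|\beta e_{j+1}+z\|-\|z\|,\ \beta\}=b^*. \tag{3.8}$$
Its left side is continuous and increases in $\beta$ with slope at least $1$. So it has a unique real solution $\beta$, which is Lipschitz in $(b^*,z,l)$. Therefore
$$A_j(R_{j+1}x,l)=a'e_j+\beta e_{j+1}+z,\qquad a'=l-2(b^*-\beta),$$
is Lipschitz in its two arguments. For $l=l_j(x)$, we have $\beta=b$ and recover $x$.

Let $0\le l\le l_j(x)$. Then $b\le\beta\le b^*$. If $\beta=b^*$, then $a'=l\ge0$. Otherwise, the first term in (3.8) equals $b^*$, which gives $a'\ge b^*-\beta>0$. Thus, as $l$ decreases to $0$, we obtain an arc in $K_j$ from $x$ to $R_{j+1}x$. Along this arc, $R_{j+1}$ and $Q$ are constant, and $l_j=l$.

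For $x\in K\setminus\{0\}$, run successively along the arcs from $R_jx$ to $R_{j+1}x$, letting $l_j$ decrease at the rate $2^{-j}$. The $k$-th arc ends at time
$$c_k(x)=\sum_{j\le k}2^j\,l_j(R_jx),\qquad c_0=0.$$
Since $l_j(R_jx)\ge q_j(x)-\|x^{>j}\|\to Q(x)>0$, we have $c_k(x)\to\infty$. The position at time $t$ is
$$S(t)x=A_k\big(R_{k+1}x,\ 2^{-k}(c_k(x)-t)\big)\quad\text{if } c_{k-1}(x)\le t\le c_k(x). \tag{3.9}$$
A point of the $k$-th arc belongs to $K_k$. Its own first $k-1$ arcs therefore take no time, and its later motion is the remaining motion of $x$. Hence $\{S(t)\}$ is a semigroup, and it preserves $\Sigma$.

The functions $2^{-k}c_k$ are uniformly Lipschitz. Thus (3.9) gives one Lipschitz bound on all the sets $\{c_{k-1}\le t\le c_k\}$. By compactness, finitely many of these closed sets cover each segment in the convex set $K\setminus\{0\}$. The same bound therefore holds globally.

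On $\Sigma\cap K_j$ we have $l_j\le3$. So, for an orbit in $\Sigma$, $t\le6\cdot2^k$ during the $k$-th arc. The speed there is at most a constant times $2^{-k}\le6/t$, which proves (1.1). Finally, if $x\in\Sigma$ and $S(t)x=x$, then $x=S(nt)x$ for all $n$. This gives $x\in\bigcap_kK_k=\{0\}$, a contradiction. □

**Remark 3.1.** The factor $1/t$ in (1.1) cannot be replaced by $t^{-1-\varepsilon}$ with $\varepsilon>0$. Such an estimate would make $T(n)x$ converge to a fixed point of $T(1)$.

## 4. Examples

**Example 4.1.** Let $E=L_2[0,1]$ and $C=\{x:0\le x\le1\text{ a.e.}\}$. Theorem 3.2 applies with $x_0=1/2$ and $e_n$ equal to one half of the $n$-th Rademacher function. Every weak cluster point of an orbit at infinity is an asymptotic fixed point of the resulting semigroup, although it has no fixed point. Thus neither of the two fixed point assumptions in [1, 6] follows from the u.a.r. and Lipschitz estimates alone.

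**Example 4.2.** Let $C=\{x\in c_0:x_n\ge0,\ \sum_nx_n\le1\}$, a weakly compact set. If $S:C\to C$ is nonexpansive for an equivalent norm, then $(I+S)/2$ is uniformly Lipschitzian, and it is u.a.r. by [8]. It has a fixed point by the recent theorem in [17]. Corollary 3.2 shows that this theorem does not extend to all mappings with those two properties, even on this simplex.

**Example 4.3.** By Theorem 3.1, the closed unit ball of every infinite-dimensional Banach space admits a fixed-point-free mapping $T$ with
$$\sup_x\|T^{n+1}x-T^nx\|=O(1/n),\qquad \operatorname{Lip}T^n=O(\log\log n).$$

## 5. Conclusion

The fixed point property for u.a.r. Lipschitzian mappings characterizes compactness of closed convex sets in every Banach space. For u.a.r. uniformly Lipschitzian mappings and semigroups, the characterization holds in the settings of Corollary 3.2, and every infinite-dimensional space contains a bounded counterexample.

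Two questions remain open here. We have not shown that the constants in Theorem 3.1 can be kept bounded for every set in every Banach space. Nor have we arranged that $T(t)x\to x$ as $t\downarrow0$ for all $x\in C$, since our semigroups begin with a retraction.
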